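# QB-Forest: a Classical-Quantum Algorithm to Train Jitter-Bagged CART Forests with Square-Root Dependence on the Number of Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum algorithms for fast retraining of random forests have replaced greedy threshold splits by clustering, which changes the model. We give an algorithm, QB-Forest, that keeps the exactly optimal CART splits. On every dataset of $N$ samples and $d$ features, it generates $L$ nodes of a bagged classification or regression tree, within total variation distance $\varepsilon$ of their true joint law, in time $\sqrt N\,\mathrm{poly}(L,d,\log N,1/\varepsilon,1/\eta)$. The dependence on bit length and number of classes is also polynomial. The bag is a Poisson bootstrap in which each drawn copy has weight $1$ plus a small Gaussian jitter of standard deviation $\eta$. For classification with fixed $d$, the result also holds for Breiman's bootstrap without jitter. We assume quantum random access to the data table and to the work qubits. No index is built, so retraining only requires appending the new rows. The exponent $1/2$ is optimal given only the table, and without bagging quantum algorithms need linear time. Under the moderate-dimension Orthogonal Vectors conjecture, no classical retraining algorithm for general $d$ achieves an exponent below $1$, even after polynomial preprocessing.

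## I. Introduction

A random forest (RF) [1] averages trees that are grown by the greedy CART rule [2], each on a bootstrap sample of the data, called its bag. When labeled data keeps arriving, the forest has to be retrained periodically. The standard procedure reads all $N$ accumulated samples each time, even if the resulting trees are small.

Faster classical methods either relax the task or depend on the data. Sampling methods [3, 4] identify the best split quickly when it is well separated from its competitors. Fully dynamic algorithms [5] handle arbitrary streams in polylogarithmic time per update, but their splits are only approximately optimal. Exact unlearning methods [6] use more heavily randomized trees, and may have to rebuild large subtrees.

Quantum algorithms have reduced the dependence on the number of features [7] and accelerated the evaluation of a trained forest [8]. The dependence on $N$ was addressed by Des-q [9] and by QC-Forest of Yalovetzky, Kumar, Li and Pistoia [10]. These works observe that retraining suits quantum computers, because old samples are loaded into quantum-accessible memory only once. However, their nodes split by supervised $k$-means, so the resulting model is compared with RF only experimentally. They prove no classical lower bound. Their polylogarithmic running times also contain the Euclidean norm of a feature column as a factor, and this norm is $\sqrt N$ for standardized features.

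This leaves open whether a quantum computer can train a greedy, bagged forest in sublinear time on arbitrary data. Our starting point is that bagging perturbs the count of any set of $m$ rows by about $\sqrt m$, while quantum counting [11] reaches error $\sqrt m$ with $O(\sqrt N)$ queries, whatever $m$ is. The estimation error can therefore be hidden in randomness that the model already has.

Two obstacles remain. All the nodes of a tree use the same bag, which is too large to write down, and they read overlapping sums of it that are chosen adaptively and needed to high precision. In addition, a node has up to $Nd$ candidate splits, with no promised gap between their scores.

### A. Novel Contributions

1. **Training with square-root dependence on $N$** (Theorems 1 and 2). For the jittered Poisson bootstrap, we sample the true law of the tree, up to total variation $\varepsilon$, on every dataset. The cost is polynomial in the dimension and in the number of nodes explored, at any depth.

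2. **Simulation of a bootstrap sample** (Theorem 3). Any $q$ adaptively chosen linear statistics of one jittered bag can be generated, to exponentially fine precision, in time $\sqrt N$ times a polynomial in $q$ and the accuracy parameters. The quantum bootstrap of [12] accelerates averaging over many replicates. Here a single replicate costs less than reading the data.

3. **A bound on near-optimal thresholds** (Theorem 4). A bootstrapped walk with arbitrary bounded integer steps approaches the boundary of a convex set in only a few dyadic windows before leaving it. The closest idea we know is the dyadic search for the maximum of Brownian motion [13]. Our walk is vector valued, and its drift and covariance are chosen by an adversary.

4. **Lower bounds** (Theorems 6 and 7). Given only the table, the speedup is unconditional and optimal in its exponent, and it disappears without bagging. Under the Orthogonal Vectors conjecture, it survives classical preprocessing.

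Sections II and III present construction and retraining. Section IV describes the ingredients, whose proofs are in the appendices. Section V proves the lower bounds and Section VI concludes.

## II. QB-Forest-BUILD: Initial Construction of the RF Model

**Data and machine.** The table has $N\ge3$ rows $(x_i,y_i)$. Here $x_i\in\{0,\dots,2^b-1\}^d$, and $y_i\in\mathbb Z^c$ has entries of magnitude at most $2^b$. Class labels are one-hot vectors. Put $v_i=(1,y_i)$ and $k=c+1$.

Time counts classical operations, quantum gates, and accesses to a classical memory that can be read in superposition. We also allow random-access gates on the work qubits, as in [15]. They are used only in Lemma 1(c).

**Definition 1 (Jittered bootstrap).** Row $i$ is drawn $P_i\sim\mathrm{Poisson}(1)$ times, independently of the other rows. Each copy has an independent $\mathcal N(1,\eta^2)$ weight. The total weight of the row is thus
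$$w_i=P_i+\eta\sqrt{P_i}\,g_i,\qquad g_i\sim\mathcal N(0,1).$$

The case $\eta=0$ is the usual bagging rule for streams [14]. The jitter does not change which rows are in the bag.

**Definition 2 (CART tree).** A node is an axis-parallel box $R$. Set
$$V=\sum_{x_i\in R}w_iv_i,\qquad S_{j,t}=\sum_{x_i\in R,\ x_{ij}<t}w_iv_i\quad(0\le t<2^b),$$
and let $\psi(n,s)=\|s\|^2/n$, with $\psi(0,0)=0$. The *score* of the split $(j,t)$ is $\psi(S_{j,t})+\psi(V-S_{j,t})$.

The node draws a nonempty set of candidate features, independently of the weights, and takes the lexicographically first split of maximum score. It is a leaf if that score equals $\psi(V)$, or if an optional depth limit is reached. A leaf reports its weighted mean label, rounded to multiples of $2^{-b}$, or zero if it has no weight.

Maximizing the score is the same as minimizing the Gini impurity in classification, or the squared error in regression. If some drawn row has nonpositive weight, the tree may be defined arbitrarily.

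An *exploration of $L$ nodes* starts at the root and visits at most $L$ nodes. Each is a child of a visited node, selected by any efficient rule. Its output consists of the splits and leaf labels found. Examples are the whole tree, if it has at most $L$ nodes, and the path of a test point, if that path has at most $L$ nodes.

> **Algorithm 1: QB-Forest-BUILD**
>
> **Input:** the table, the number of trees $T$, and $L,\varepsilon,\eta$.
> **Output:** a classical description of the explored nodes of each tree.
>
> For each tree:
>
> **Step 1 [implicit bag].** Start the simulator of Section IV B, without drawing any weights.
>
> **Step 2 [node total].** At the current node, obtain $V$ from the simulator and draw the candidate features.
>
> **Step 3 [split search].** Find the optimal split by the dyadic search of Section IV D.
>
> **Step 4 [tree growth].** Record the split or the leaf label. Repeat from Step 2 at the next node, with the same simulator.

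**Theorem 1 (Time complexity of QB-Forest-BUILD).** *For every dataset and every $\varepsilon\in(0,1/2)$, the output of an exploration of $L$ nodes can be sampled within total variation distance $\varepsilon$ in the following time.*

*(a) For classification or regression with the jittered bootstrap, where $\eta>0$ and $\eta^{-2}\ge8\ln(20N/\varepsilon)$:*
$$\sqrt N\cdot\mathrm{poly}(L,d,c,b,\log N,1/\varepsilon,1/\eta).$$

*(b) For classification with Breiman's bootstrap, which makes exactly $N$ draws with replacement and has no jitter:*
$$\sqrt N\cdot\mathrm{poly}(L,d,c,b,\log N,1/\varepsilon)^{d}.$$

*Proof.* Theorem 5 computes the exploration, with failure probability at most $\varepsilon/2$, from polynomially many weighted sums. Theorem 3 simulates these sums within total variation $\varepsilon/2$. Both run in the time stated in (a). Part (b) is proved in Appendix E. ∎

For a forest of $T$ independent trees, apply the theorem to each with error $\varepsilon/T$.

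## III. QB-Forest-RETRAIN: Incremental Retraining of the RF Model

To *retrain* is to sample a forest from the law defined by all the accumulated rows, with fresh bags. Algorithm 1 needs no sorted columns or stored statistics, so the table is the only state kept between batches.

> **Algorithm 2: QB-Forest-RETRAIN**
>
> **Step 1.** Append the $N_{\rm new}$ new rows to the table.
>
> **Step 2.** Run Algorithm 1 on the enlarged table.

**Theorem 2 (Time complexity of QB-Forest-RETRAIN).** *Let $N$ be the number of accumulated rows, and let $\eta>0$ satisfy $\eta^{-2}\ge8\ln(20NT/\varepsilon)$. A forest of $T$ jitter-bagged trees, each explored to $L$ nodes, is retrained within total variation $\varepsilon$ in time*
$$\tilde O\big(N_{\rm new}(d+c)b\big)+\sqrt N\cdot\mathrm{poly}(T,L,d,c,b,\log N,1/\varepsilon,1/\eta).$$
*The batch may be chosen by an adversary who has seen all earlier forests.*

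*Proof.* The first term is the cost of writing the batch. The second follows from Theorem 1(a), which holds for every table and uses fresh randomness. ∎

If $N_{\rm new}\ge\sqrt N$ and the other parameters are polylogarithmic in $N$, the cost is polylogarithmic per new sample, including loading.

## IV. Algorithmic Contributions

We will repeatedly use one tail bound. Let $0\le\eta\le1$, and let $w$ be a jittered weight whose Poisson count has mean $h$. For $|\theta|\le1/2$,
$$\ln\mathbb E e^{\theta(w-h)}=h\big(e^{\theta+\eta^2\theta^2/2}-1-\theta\big)\le2h\theta^2.\tag{1}$$
Suppose the $X_i$ are independent, and each is distributed as $w_i-1$, as $P_i-1$, or as a standard Gaussian. Chernoff's bound then gives
$$\Pr\Big[\Big|\sum_iu_iX_i\Big|>\lambda\Big]\le4e^{-\lambda/2}\qquad\text{whenever }\|u\|_2\le1.\tag{2}$$

All matrices that the algorithm inverts have eigenvalues between $2^{-\rm poly}$ and $2^{\rm poly}$. Polynomially many bits therefore suffice for its real arithmetic, and we suppress rounding errors.

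### A. Quantum estimation at the bootstrap scale

**Lemma 1.** *Suppose the quantities indexed by $i\in[N]$ below are efficiently computable, and let $\kappa,\sigma,\beta\in(0,1)$. Each task can be done with failure probability $\beta$ in time $\sqrt N\,\mathrm{poly}(r,b,1/\kappa,\log(N/\sigma\beta))$.*

*(a) Given $\sum_iu_i^2\le1$, estimate $\sum_iu_i$ within $\kappa$.*

*(b) Given $f_i\in\mathbb Z^r$ with entries of magnitude at most $2^b$, put $A=\sigma^2\mathrm{Id}+\sum_if_if_i^\top$. Find $\hat A$ and $\hat m$ with $A\preceq\hat A\preceq(1+\kappa)A$ and $\|A^{-1/2}(\hat m-\sum_if_i)\|\le\kappa$.*

*(c) Given $b$-bit keys $x_i$ and $\sum_iu_i^2\le1$, output an explicit step function that is within $\kappa$ of $\sum_{x_i<t}u_i$ at every $t$.*

These are adaptations of quantum mean estimation [16], spectral approximation (compare [17]), and multidimensional amplitude estimation [18]. Appendix A gives the details.

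### B. Simulating the bag

A *sum query* is an efficiently computable integer function $f$ on the rows, with $|f|\le2^b$. Its answer at resolution $\sigma\le1/2$ is
$$a=\sum_iw_if(i)+\sigma\xi,$$
where $\xi$ is a fresh standard Gaussian. The answer is reported after rounding to a multiple of $\sigma$ and clipping to $[-1/\sigma,1/\sigma]$. A *client* is an algorithm that may use the table freely, but sees the weights only through sum queries.

**Theorem 3 (Time complexity of bootstrap simulation).** *Let $0<\eta\le1$. The interaction of any client making $q$ adaptive sum queries can be simulated within total variation $\varepsilon$, in additional time*
$$\sqrt N\cdot\mathrm{poly}\big(q,b,\log N,\log(1/\sigma),1/\eta,1/\varepsilon\big).$$

The simulator keeps a set $U$ of *hidden* rows, initially all of them, and a count $P_i$ for each row outside $U$. Let $f_i\in\mathbb Z^r$ list the values of the first $r$ queries at row $i$. The *model* for the first $r$ answers is the Gaussian density $\varphi$ with mean and covariance
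$$m=\sum_{i\notin U}P_if_i+\sum_{i\in U}f_i,\qquad M=\sigma^2\mathrm{Id}+\eta^2\sum_{i\notin U}P_if_if_i^\top+(1+\eta^2)\sum_{i\in U}f_if_i^\top.\tag{3}$$
Write $A_U=\sigma^2\mathrm{Id}+\sum_{i\in U}f_if_i^\top$, let $\pi$ be the Poisson(1) law, and let $\delta$ be a small inverse polynomial. Query $r$ is processed in two steps.

1. Compute $\hat A$ with $A_U\preceq\hat A\preceq2A_U$ in dimension $r$. Use Grover search to find $i\in U$ with $f_i^\top\hat A^{-1}f_i\ge\delta/2$. If there is one, *reveal* it: remove it from $U$ and set $P_i=p$ with probability proportional to $\pi(p)\varphi_p(a_1,\dots,a_{r-1})$. Here $\varphi_p$ is the $(r-1)$-dimensional model that results from this choice. Repeat until no such row remains.

2. Draw $a_r$ from the $r$-dimensional model, conditioned on the unrounded answers $a_1,\dots,a_{r-1}$.

Thus the few rows that can individually affect an answer are sampled explicitly, and the rest are treated as Gaussian. Appendix B proves Theorem 3 through an exact formula for the likelihood ratio, which allows a Lindeberg replacement argument despite the adaptivity.

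### C. Few windows are critical

Consider at most $N$ rows, with $b$-bit keys $x_i$ and nonzero vectors $v_i\in\mathbb Z^k$ whose entries have magnitude at most $2^b$. Let $S_t=\sum_{x_i<t}w_iv_i$. A *window* is a dyadic interval of keys, which we also identify with its set of rows. For a set $Q$ of rows, define
$$\Sigma_Q=\sum_{i\in Q}v_iv_i^\top,\qquad E_Q=\Sigma_Q^{1/2}\mathbb B,$$
where $\mathbb B$ is the unit ball. The ellipsoid $E_Q$ describes the bootstrap fluctuation contributed by $Q$.

Fix a closed convex set $K$. Let $t^*$ be the first $t$ with $S_t\notin K$, or $\infty$ if there is none. A window $I$ is *$\Lambda$-near* if $S_t+\Lambda E_I\not\subseteq K$ for some $t\in I$. It is *$\Lambda$-critical* if it is $\Lambda$-near and lies entirely before $t^*$.

**Theorem 4 (Number of critical windows).** *Let $0\le\eta\le1$ and $\Lambda,\lambda\ge1$. For every choice of rows and of $K$, with probability at least $1-e^{-\lambda}$ the number of $\Lambda$-critical windows is at most $\mathrm{poly}(\Lambda,\lambda,k,b,\log N)$.*

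The proof is in Appendix C. The exponential tail permits a union bound over all $2^{O(bd)}$ boxes. We therefore never condition on the ancestors of a node, and the cost does not grow exponentially with depth.

### D. Exact split search

**Theorem 5 (Time complexity of split search).** *Under the hypotheses of Theorem 1(a), there is a client that outputs the exact exploration of the tree defined by $w$, with probability at least $1-\varepsilon/2$. It makes $q$ sum queries at resolution $\sigma$, and takes time $\sqrt N$ times a polynomial in the parameters of Theorem 1(a). Both $q$ and $\log(1/\sigma)$ are polynomial in these parameters.*

The client performs binary search on a score level $\ell$. For each feature, it looks for the first threshold whose score exceeds $\ell$, traversing the windows from left to right. Inside a window, Lemma 1 gives the unweighted prefix sums up to the scale of the bootstrap fluctuation. If no score in the window can reach $\ell$, the window is skipped. Otherwise it is halved. The score is convex in $S_t$, so Theorem 4 bounds the number of halvings. Appendix D gives the proof.

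## V. Lower Bounds: Optimality and Classical Hardness

**Theorem 6.** *Suppose an algorithm accesses the data only by querying rows of the table.*

*(a) For either bootstrap of Theorem 1, with $\varepsilon=1/10$, sampling the root requires $\Omega(\sqrt N)$ quantum queries or $\Omega(N)$ classical queries.*

*(b) If all weights equal $1$ and $b>\log_2N$, computing the root with bounded error requires $\Omega(N)$ quantum queries.*

*Proof.* For (a), take one binary feature. Every row has feature $0$ and class $0$, except possibly one row with feature $1$ and class $1$. Without that row, the root is a leaf with probability at least $0.99$. With it, the root is split with probability at least $0.6$ for large $N$. A sampler therefore solves unstructured search, which has the stated lower bounds [19].

For (b), make all features constant. The root is then a leaf whose label determines the majority of $N$ binary labels. This requires $\Omega(N)$ quantum queries [20]. ∎

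A classical algorithm could build an index while the old rows are loaded, and Theorem 6 does not cover this. For that setting we use the Orthogonal Vectors (OV) problem: given two lists of $n$ vectors in $\{0,1\}^m$, decide whether some pair across the lists is orthogonal. The moderate-dimension OV conjecture [21] states that no randomized algorithm does so in time $n^{2-\gamma}\mathrm{poly}(m)$ for a constant $\gamma>0$.

The usual justification of this conjecture through the Strong Exponential Time Hypothesis is undermined by the announced refutation of the Exponential Time Hypothesis [22]. To our knowledge the OV conjecture itself remains open; see [23] for recent algorithms.

**Theorem 7.** *Suppose a classical randomized algorithm preprocesses $N$ rows in polynomial time and then, given a batch, retrains one jitter-bagged tree of at most $L$ nodes within total variation $1/10$ in time*
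$$N^{1-\gamma}\,\mathrm{poly}(d,L,N_{\rm new},1/\eta)$$
*for a constant $\gamma>0$. Then the moderate-dimension OV conjecture is false. This holds already for binary features and labels, with a depth limit and with all features as candidates.*

*Proof.* Let $z_1,\dots,z_n\in\{0,1\}^m$ be stored vectors and let $u$ be a query vector. By padding with coordinates on which the $z_i$ vanish, assume that $u$ has exactly $m/2$ ones. Number the features $0,\dots,m$. For a large constant $C$, put $r=\lceil C\log(nm)\rceil$. The old table contains:

- $16r$ copies of each $(1,z_i)$, with class $0$;
- $r$ copies of the unit vector $e_0$, with class $1$;
- $Crm^2n$ copies of the zero vector, with class $0$.

The batch contains $100r$ copies of $e_j$, with class $1$, for each $j$ with $u_j=1$. The depth limit is $m/2+1$. Take the largest $\eta$ that Theorem 1 allows for $\varepsilon=1/10$.

By (1) and Gaussian tails, with probability at least $0.98$ all drawn rows have positive weight and each group of copies has weight within a factor two of its size. Assume this. At a fixed node, the score is an increasing affine function of the sum, over the two sides, of (class-1 weight)$^2$/(total weight).

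Consider a node containing $0$ and $e_0$. Let $W\le32rn$ be the weight of the rows $(1,z_i)$ in it, and put $\alpha=r^2/(W+2r)$. For large $C$, the side containing the zero vector contributes less than $\alpha/4$, whatever the split. The other side contributes:

- at least $(50r)^2/(W+50r)\ge100\alpha$, for a feature $j$ with $u_j=1$ that has not yet been used;
- between $\alpha/4$ and $4\alpha$, for feature $0$;
- zero, for every other split.

The path of $e_0$ therefore tests all features $j$ with $u_j=1$, and then feature $0$. Its leaf contains the copies of $e_0$ and exactly those $(1,z_i)$ with $z_i\perp u$. The class-1 fraction there is $1$ if there is no such $z_i$, and at most $1/5$ otherwise. Only nodes containing class-1 rows are split, so the whole tree has $O(m^2)$ nodes.

Hence one retraining answers an orthogonality query, with probability at least $0.88$, in time $n^{1-\gamma}\mathrm{poly}(m,\log n)$. Say the preprocessing takes $n^{C'}\mathrm{poly}(m)$, with $C'\ge1$. Given an OV instance of size $n_0$, divide one list into groups of size $n=n_0^{1/(2C')}$. Preprocess each group and query it with every vector of the other list, undoing the memory changes after each query. Take majorities over $O(\log n_0)$ independent copies. The total time is
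$$\big(n_0^{3/2}+n_0^{2-\gamma/(2C')}\big)\,\mathrm{poly}(m,\log n_0).\qquad∎$$

Theorem 2 achieves the running time in Theorem 7 with $\gamma=1/2$.

## VI. Conclusions

The randomness of bagging allows a quantum computer to generate exactly greedy trees, on any dataset, with square-root dependence on the number of samples. Under the OV conjecture, this gives a retraining advantage that persists when the new batch must be loaded and the classical algorithm may preprocess the old data.

The result is asymptotic, and the polynomials have large degree. The time is sublinear only when the number of explored nodes and the other parameters are at most a small power of $N$. For a large tree, the algorithm is therefore useful for individual prediction paths.

We have removed the jitter only for classification in fixed dimension. In general it is needed in our proof to smooth out the lattice structure of integer bootstrap sums. Whether Theorem 1(a) has an analogue at $\eta=0$ remains open.

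## Appendix A: Quantum Estimation

We prove Lemma 1. Failure probabilities are reduced by taking medians.

**(a)** Montanaro's algorithm [16] estimates the mean of a variable of variance at most $s^2$ within $\kappa$, with $\tilde O(s/\kappa)$ uses of its sampler. For uniform $i$, the variable $Nu_i$ has mean $\sum_iu_i$ and variance at most $N$.

**(b)** Suppose $B\succeq A$ is known, and let $u_i=B^{-1/2}f_i$. Then $\sum_iu_iu_i^\top\preceq\mathrm{Id}$, so $\sum_i(u_{il}u_{il'})^2\le1$ for all $l,l'$. Use (a) to estimate every entry of $B^{-1/2}AB^{-1/2}$ within $\kappa/(8r)$. Adding $(\kappa/8)\mathrm{Id}$ and transforming back gives $B'$ with
$$A\preceq B'\preceq A+(\kappa/4)B.$$
Start from $B=(1+Nr4^b)\mathrm{Id}$. After $O(b+\log(Nr/\sigma\kappa))$ iterations we have $B\preceq(1+\kappa)A$. Finally, apply (a) to the coordinates of $B^{-1/2}f_i$ with error $\kappa/(2\sqrt r)$.

**(c)** First suppose that $n$ disjoint groups of rows are given, and that we want every group sum $s_j$ within $\kappa'$. Put $\kappa''=\kappa'/5$. Following [18], prepare $n$ registers $\theta_j$, each in uniform superposition over the multiples of $2^{-p}$ in $[0,1)$, where $2^p>20\sqrt N/\kappa''$.

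The sum $\sum_j\theta_js_j=\sum_i\theta_{\mathrm{group}(i)}u_i$ satisfies the hypothesis of (a). Each summand is evaluated by random access to one register. Run (a) coherently with error $\kappa''/1000$ and failure probability $10^{-6}$, apply the phase $\exp(2\pi\mathrm i\cdot\text{estimate}/\kappa'')$, and uncompute. The result is within $0.01$ of the normalized product state
$$\bigotimes_j\sum_{\theta_j}e^{2\pi\mathrm i\theta_js_j/\kappa''}|\theta_j\rangle.$$
By the standard phase estimation bound, an inverse Fourier transform on register $j$ gives $s_j$ within $5\kappa''$ with probability at least $0.8$. Coordinatewise medians give all the sums, using $\tilde O(n+\sqrt N/\kappa')$ operations and evaluations.

Now set $\kappa'=\kappa/(b+3)$ and process the dyadic intervals level by level from the root. On each current interval, estimate $\sum u_i$ and $\sum|u_i|$ within $\kappa'$. Halve the interval if it is not a singleton and the second estimate exceeds $2\kappa'$. Since $\sum_i|u_i|\le\sqrt N$, at most $\sqrt N/\kappa'$ intervals are halved per level.

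Every prefix consists of at most $b$ estimated intervals and a remainder inside one final interval. The remainder is either empty or has $\sum|u_i|\le3\kappa'$. Ignoring it gives a step function with error at most $\kappa$. ∎

## Appendix B: Bootstrap Simulation

We prove Theorem 3. First consider an ideal simulator, whose quantum subroutines always succeed and which samples using the exact $m$ and $M$. Represent the outcomes of the subroutines and the client's randomness by a random tape that is independent of the weights. Fix this tape. The reported answers then determine the queries and the order in which rows are revealed.

For the analysis only, after the last answer we reveal all remaining rows in index order, by the same sampling rule.

### 1. The likelihood ratio

When row $i$ is revealed, let $a$ be the vector of answers so far, and define
$$Z_i=\frac{\sum_p\pi(p)\varphi_p(a)}{\varphi(a)}.$$
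This reveal contributes the factor $\pi(P_i)\varphi_{P_i}(a)/(Z_i\varphi(a))$ to the density of the simulated run. A new answer contributes the ratio of the model densities in dimensions $r$ and $r-1$. The product telescopes, so the simulated density of $(P,a_1,\dots,a_q)$ is
$$\frac{\varphi_{\rm final}(a_1,\dots,a_q)\prod_i\pi(P_i)}{\prod_iZ_i},$$
where $\varphi_{\rm final}$ is (3) with $U=\emptyset$.

The numerator is the true density. Indeed, at any fixed answer vector the queries are fixed, and integrating out the Gaussians $g_i$ gives $\varphi_{\rm final}$. Hence the total variation distance equals
$$\mathbb E_{\rm true}\Big(1-\prod_iZ_i^{-1}\Big)_+.\tag{4}$$

### 2. A likely event under the true law

Let *phase $r$* be the period after answer $r$ and before the next answer, if any. Let $U_r$ be the hidden set at its start, and put $A_r=A_{U_r}$ in dimension $r$. The stopping rule for reveals ensures
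$$f_i^\top A_r^{-1}f_i\le\delta\quad(i\in U_r),\qquad\text{and also}\qquad\sum_{i\in U_r}f_i^\top A_r^{-1}f_i\le q.\tag{5}$$

Take $\lambda=C(q\log(1/\sigma)+\log(Nq/\varepsilon))$ for a large constant $C$, and require $q\lambda\sqrt\delta\le1/2$. We claim that, with true probability at least $1-\varepsilon/8$, throughout every phase $r$,
$$M\succeq\tfrac{\eta^2}2A_r,\qquad\|M^{-1/2}(a-m)\|\le\lambda\sqrt q.\tag{6}$$

There are at most $(3/\sigma^2)^q$ sequences of reported answers. By a union bound, it suffices to treat fixed queries and a fixed order of reveals.

For the first inequality, (3) gives
$$M\succeq\eta^2\Big(A_r+\sum_{i\in U_r\setminus U}(P_i-1)f_if_i^\top\Big).$$
Conjugate the last sum by $A_r^{-1/2}$. By (5), each entry is a combination of the $P_i-1$ with coefficient norm at most $\sqrt\delta$. By (2), all entries have magnitude at most $\lambda\sqrt\delta$, except with probability $4q^2e^{-\lambda/2}$. The operator norm is then at most $1/2$.

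For the second inequality, write
$$a-m=\sum_{i\in U}(w_i-1)f_i+\eta\sum_{i\notin U}\sqrt{P_i}\,g_if_i+\sigma\xi.$$
Given the counts outside $U$, this vector has covariance $M$. So (2) applies to each coordinate of $M^{-1/2}(a-m)$. The union bound over sequences, states and coordinates proves the claim.

### 3. Bounding the normalizers

At a reveal of row $i$, put $s^2=1+\eta^2$ and define $h\ge0$ and $z$ by
$$h^2=f_i^\top M^{-1}f_i,\qquad hz=f_i^\top M^{-1}(a-m),$$
with $z=0$ if $h=0$. On the event (6), we have $|z|\le\lambda\sqrt q$ and $h^2\le2\delta/\eta^2$. The sum of $h^2$ over a phase is at most $2q/\eta^2$. Choose $\delta$ small enough that $h(1+|z|)\le1/8$.

Let $Y\sim\mathcal N(m,M-s^2f_if_i^\top)$. The numerator of $Z_i$ is the density at $a$ of $Y+(w-1)f_i$, where $w$ is an independent jittered weight. The denominator is the density of $Y+sgf_i$, where $g$ is an independent standard Gaussian. Therefore
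$$Z_i=\frac{\mathbb E\chi(w-1)}{\mathbb E\chi(sg)},\qquad\chi(x)=\exp\frac{hzx-h^2x^2/2}{1-s^2h^2}.$$

The variables $w-1$ and $sg$ have the same mean and variance. Moreover,
$$|\chi'''(x)|\le O\big(h^3(1+|z|+|x|)^3\big)\,e^{|x|/4}.$$
By Taylor's theorem and (2), the two expectations differ by $O(h^3(1+|z|)^3)$. By Jensen's inequality, both are at least $1/2$. Before the first answer $Z_i=1$. Thus, on the event (6),
$$\sum_i\ln Z_i\le O\big((\lambda\sqrt q)^3q^2\sqrt\delta/\eta^3\big).$$
Since $\lambda$ does not depend on $\delta$, an inverse polynomial $\delta$ makes this at most $\varepsilon/8$. Then (4) is at most $\varepsilon/4$.

### 4. Implementation

Each reveal made for query $r$ multiplies the $r$-dimensional $\det A_U$ by at most $1-\delta/2$. This determinant lies between $\sigma^{2r}$ and $(1+Nq4^b)^r$. Hence only polynomially many rows are actually revealed. Each reveal uses a constant number of calls to Lemma 1(b) and one amplified Grover search.

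Lemma 1(b) also gives estimates of (3) with $M\preceq\hat M\preceq(1+2\kappa)M$ and $\|M^{-1/2}(\hat m-m)\|\le\kappa$. At a state satisfying (6), using these estimates changes the next draw by $O(\kappa\lambda\sqrt q)$ in total variation:

- **For a count.** Its law is proportional to $\pi(p)\,\mathbb E[\chi(w-1)\mid P=p]$. This is a Lipschitz function of the two small numbers $h^2$ and $hz$, and each is estimated within $O(\kappa\lambda\sqrt q)$. The law is dominated by $O(\pi(p)e^{p/2})$, so it can be truncated and sampled efficiently.
- **For an answer.** A triangular change of coordinates makes $M=\mathrm{Id}$. The conditional variance then changes by $O(\kappa)$, and the conditional mean by $O(\kappa\lambda\sqrt q)$.

The ideal run satisfies (6) except with probability $3\varepsilon/8$. Couple it with the implemented run, step by step. Choose $\kappa$ and the subroutine failure probabilities to be inverse polynomial, so that the step errors total at most $\varepsilon/4$. The overall error is then less than $\varepsilon$. ∎

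## Appendix C: Critical Windows

We prove Theorem 4. Put $\gamma=1/\ln N$, and choose an inverse polynomial $\delta\le1/32$ with
$$\Lambda\sqrt\delta\le\frac{\gamma}{2\sqrt k},\qquad4k\exp\Big(-\frac{\gamma\delta^{-1/4}}{8k}\Big)\le\frac1N.\tag{7}$$
A window without rows cannot be critical, so we ignore such windows.

Say that a window $I$ is *covered in* a window $J\supseteq I$ if there is a set $Q$ of rows of $J$, all to the left of $I$, such that
$$\Sigma_I\preceq\delta\Sigma_Q\qquad\text{and}\qquad v_iv_i^\top\preceq2\delta\Sigma_Q\quad(i\in Q).$$
This property does not depend on the weights.

**Lemma 2.** *Let $\Gamma=1+k\log_2(Nk4^b)$ and $n_0=(k+1)\Gamma/\delta$. In any window $J$, at most $n_0$ subwindows of a given length are not covered in $J$.*

*Proof.* Define
$$\Phi(Q)=\Gamma\operatorname{rank}\Sigma_Q+\log_2\operatorname{pdet}\Sigma_Q,$$
where pdet is the product of the nonzero eigenvalues. Since $\Sigma_Q$ is an integer matrix, this product is an integer between $1$ and $2^{\Gamma-1}$. So $0\le\Phi\le(k+1)\Gamma$.

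If $I$ and $Q$ are disjoint and $\Sigma_I\not\preceq\delta\Sigma_Q$, then $\Phi(Q\cup I)\ge\Phi(Q)+\delta$. Indeed, either the rank increases or pdet grows by a factor of at least $1+\delta$.

Suppose more than $n_0$ windows of the given length are uncovered. From this family, repeatedly delete a window $I$ with $\Sigma_I\not\preceq\delta\Sigma_Q$, where $Q$ is the union of the other remaining windows. Each deletion lowers $\Phi$ of the union by at least $\delta$. The process therefore stops at a nonempty family.

Let $I$ be its rightmost member and $Q$ the union of the others. Then $\Sigma_I\preceq\delta\Sigma_Q$. Every row of $Q$ lies in a remaining window, so it satisfies $v_iv_i^\top\preceq\delta(\Sigma_Q+\Sigma_I)\preceq2\delta\Sigma_Q$. Thus $I$ is covered, a contradiction. ∎

**Lemma 3.** *Let $I$ be covered in $J$, and condition on the weights to the left of $J$. Let $p$ be the conditional probability that $S_t\notin K$ for some $t\in J$. Then $I$ is $\Lambda$-near with conditional probability at most $18k(p+1/N)$.*

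*Proof.* Let $Q$ witness the covering. On the range of $\Sigma_Q$, use coordinates in which $E_Q$ is the unit ball. The vectors $v_i$, $i\in Q$, become $u_i$ with $\sum u_iu_i^\top=\mathrm{Id}$ and $\|u_i\|^2\le2\delta$. Every vector of $\Lambda E_I$ has norm at most $\Lambda\sqrt\delta$.

Suppose $S_t+e\notin K$ with $t\in I$ and $e\in\Lambda E_I$. A separating hyperplane gives a unit vector $\theta$ such that $S_t+z\notin K$ whenever $\theta\cdot z\ge\Lambda\sqrt\delta$. Some signed coordinate vector $a$ has $\theta\cdot a\ge1/\sqrt k$. By (7), the following event then holds:
$$H_a:\quad\text{for some }t\in I,\ \ S_t+z\notin K\ \text{ for all }z\text{ with }\|z-\gamma a\|\le\gamma/(2\sqrt k).$$
There are at most $2k$ choices of $a$. It suffices to show $\Pr[H_a]\le9(p+1/N)$ for each.

Let $h_i=\gamma\,a\cdot u_i$ for $i\in Q$. Then
$$\sum h_i^2=\gamma^2,\qquad|h_i|\le\gamma\sqrt{2\delta},\qquad\sum h_iu_i=\gamma a.$$
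Define weights $w'$ by changing the Poisson mean of row $i\in Q$ to $1+h_i$. Couple $w$ and $w'$ so that $w_i'-w_i$ is $\operatorname{sign}(h_i)$ times a jittered weight with Poisson mean $|h_i|$, independently over $i$.

For all $t\in I$, the walk is shifted by the same vector $Z=\sum_{i\in Q}(w'_i-w_i)u_i$, whose mean is $\gamma a$. By (1), each coordinate of $Z-\gamma a$ has log moment generating function at most $1/2$ at $\pm\delta^{-1/4}/4$. By (7), all these coordinates have magnitude at most $\gamma/(2k)$, except with probability $1/N$. Hence
$$\Pr[H_a]\le p'+1/N,$$
where $p'$ is the probability that the walk with weights $w'$ is outside $K$ somewhere in $J$.

The likelihood ratio of $w'$ to $w$ is $\mathcal L=\prod_{i\in Q}(1+h_i)^{P_i}e^{-h_i}$. Since $|h_i|\le\gamma$,
$$\mathbb E\,\mathcal L^{1/\gamma}=\exp\sum_i\big((1+h_i)^{1/\gamma}-1-h_i/\gamma\big)\le\exp\sum_ih_i^2/\gamma^2=e.$$
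Hölder's inequality gives $p'\le e^\gamma p^{1-\gamma}\le e^2\max(p,1/N)$. This proves the required bound. ∎

*Proof of Theorem 4.* By Lemma 2, at most $(b+1)n_0$ windows are not covered in the full key range. Assign every other window $I$ to the smallest window $J$ in which it is covered. Then $J\ne I$, and $I$ is not covered in the half of $J$ that contains it. So each $J$ is assigned at most $2n_0$ windows of any one length.

Fix the lengths of $I$ and $J$, and process the windows $J$ from left to right. Let $X_J$ indicate that $S_t\in K$ for all $t\in J$. Let $Y_J$ indicate that some window of the fixed length assigned to $J$ is $\Lambda$-near. Put $n_1=36kn_0$. Conditionally on the weights to the left of $J$, Lemma 3 gives
$$\mathbb E\big[X_J(1+1/n_1)^{Y_J}\big]\le(1-p)+(p+1/N)=1+1/N.$$

There are at most $N$ windows $J$. By the maximal inequality for nonnegative supermartingales, the running product of these variables ever exceeds $e^{1+\lambda'}$ with probability at most $e^{-\lambda'}$. Otherwise, at most $2n_1(1+\lambda')$ windows $J$ lying entirely before $t^*$ have $Y_J=1$. At most one further window $J$ contains $t^*$.

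Take $\lambda'=\lambda+2\ln(b+1)$ and sum over the pairs of lengths. With probability at least $1-e^{-\lambda}$, the number of critical windows is at most
$$(b+1)n_0+2n_0(b+1)^2\big(2n_1(1+\lambda')+1\big).\qquad∎$$

## Appendix D: Split Search and Leaf Labels

We prove Theorem 5. Here "poly" refers to the parameters of Theorem 1(a). Extend $\psi$ to all of $\mathbb R^k$ by
$$\psi(n,s)=\max_{a\in[-2^b,2^b]^c}\big(2a\cdot s-n\|a\|^2\big).$$
This agrees with Definition 2 on nonnegative combinations of the $v_i$, and it can be evaluated coordinate by coordinate. The function $G(S,V)=\psi(S)+\psi(V-S)$ is convex in $S$, and is $H$-Lipschitz in each argument with $H=6c4^b$.

### 1. Four properties of the bag

Each of the following holds for all boxes and features simultaneously. The total failure probability is at most $2\varepsilon/5$.

**(i) Bounded weights.** We have $P_i/2\le w_i\le3P_i/2$ for all $i$, and $\sum w_i\le W=15N/\varepsilon$. This follows from the condition on $\eta$ and Markov's inequality, with failure probability at most $\varepsilon/5$. All scores then lie in $[0,c4^bW]$.

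**(ii) Separation.** There are $\Delta,\tau\in[2^{-\rm poly},1]$, with $\Delta$ a power of two, for which the following holds. Call the odd multiples of $\Delta/4$ in $[-\Delta/4,\,c4^bW+\Delta]$ *levels*.

- Two scores in the same box are equal or differ by at least $\Delta$.
- Every score is at distance at least $\tau$ from every level.
- Every coordinate of a mean label is at distance at least $\tau$ from the odd multiples of $2^{-b-1}$.

To prove this, condition on the counts $P_i$. After clearing denominators, each difference is an integer polynomial of degree at most five in the weights of the drawn rows. In the second case this polynomial is nonzero, because scores are homogeneous of degree one and levels are nonzero. In the third case it is nonzero because its coefficients are odd.

A nonzero polynomial of this kind, written in the Gaussians $g_i$, has a top-degree coefficient of magnitude at least $\eta^5$. Its Hermite expansion shows that its $L^2$ norm is at least $\eta^5$. The Carbery–Wright inequality [24] states that
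$$\Pr\big[|F(g)|\le\kappa\|F\|_2\big]=O(\kappa^{1/5})$$
for every nonzero polynomial $F$ of degree at most five. There are $2^{\rm poly}$ differences, and by (i) the cleared denominators are at most $2^{\rm poly}$. A union bound determines first $\Delta$ and then $\tau$.

**(iii) Concentration.** For a window $I$ with left endpoint $\alpha$, and $t\in I$, let $\mu_t$ be the unweighted sum of the $v_i$ over rows of the box with keys in $[\alpha,t)$. Then, for some $\Lambda=\mathrm{poly}$,
$$S_t-S_\alpha-\mu_t\in\Lambda E_I.$$
This follows from (2), applied in coordinates where $E_I$ is a unit ball, and a union bound.

**(iv) Few critical windows.** Put $\Lambda_1=3(\Lambda+2)\sqrt k$. Fix a net of $2^{\rm poly}$ vectors $V'$ that approximates every total allowed by (i) within $\tau/(4H)$. For every level $\ell$ and every $V'$ in the net, the set
$$K=\{S:G(S,V')\le\ell\}$$
has at most polynomially many $2\Lambda_1$-critical windows. This is Theorem 4 with a union bound.

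### 2. Testing a window

Put $\rho=\tau/(4H(\Lambda_1+1))$. A weighted sum of the $v_i$ over a box takes $k$ sum queries. Assume for now that every such vector is returned with error at most $\rho$, and that all calls to Lemma 1 succeed. Let $\tilde V$ be the returned total of the node.

Fix a feature and a level $\ell$. Let $t^*$ be the first threshold with $G(S_t,V)>\ell$, or $\infty$ if there is none. To test a window $I$ with left endpoint $\alpha$:

1. Obtain $\tilde S_\alpha$ by sum queries.
2. Use Lemma 1(b) to find $\hat M$ with $\Sigma_I+\rho^2\mathrm{Id}\preceq\hat M\preceq2(\Sigma_I+\rho^2\mathrm{Id})$. Put $\hat E=\hat M^{1/2}\mathbb B$.
3. Apply Lemma 1(c) to the coordinates of $\hat M^{-1/2}v_i$, $i\in I$. This gives a step function $\hat\mu_t$ with $\hat\mu_t-\mu_t\in\hat E$ for all $t\in I$.
4. Declare $I$ *live* if $G(\tilde S_\alpha+\hat\mu_t+e,\tilde V)>\ell$ for some $t\in I$ and one of the $2k$ vectors $e=\pm(\Lambda+2)\sqrt k\,\hat M^{1/2}e_l$.

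The step function has $\sqrt N\,\mathrm{poly}$ pieces, so the test takes time $\sqrt N\,\mathrm{poly}$.

*A window containing $t^*$ is live.* The ellipsoid $\hat E$ contains $E_I$ and $\rho\mathbb B$. By (iii),
$$S_t-\tilde S_\alpha-\hat\mu_t\in(\Lambda+2)\hat E,\tag{8}$$
and this ellipsoid lies in the convex hull of the $2k$ test vectors. By convexity and (ii), some test value at $t^*$ is at least $G(S_{t^*},\tilde V)\ge\ell+\tau-H\rho>\ell$.

*A live window lying before $t^*$ is critical.* We have $\hat E\subseteq\sqrt2(E_I+\rho\mathbb B)$. By (8), the successful test point lies in $S_t+\Lambda_1(E_I+\rho\mathbb B)$. Hence some $e\in\Lambda_1E_I$ satisfies
$$G(S_t+e,V)>\ell-\tau/4.$$
Since $t<t^*$, property (ii) gives $G(S_t,V)\le\ell-\tau$. Convexity then implies
$$G(S_t+2e,V)\ge2G(S_t+e,V)-G(S_t,V)>\ell+\tau/2.$$
Let $V'$ be the net point nearest to $V$, and let $K$ be the corresponding set in (iv). Replacing $V$ by $V'$ changes $G$ by at most $\tau/4$. So the walk first leaves $K$ at $t^*$, and $S_t+2e\notin K$. Thus $I$ is $2\Lambda_1$-critical.

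### 3. The search

Traverse the windows depth first, from left to right, descending only into live windows. At a singleton $\{t\}$, query $S_t$ and stop if $G(\tilde S_t,\tilde V)>\ell$. By (ii), this finds $t^*$ or shows that it is infinite. Every halved window is critical or contains $t^*$. By (iv), only polynomially many windows are tested.

Use binary search to find the largest level exceeded by some split on a candidate feature. Consecutive levels differ by $\Delta/2$, so by (ii) the splits exceeding this level are exactly the maximizers. The search therefore yields the lexicographically first maximizer.

The threshold $t=0$ has score $\psi(V)$, and no split scores less. So a node above the depth limit is a leaf exactly when the first maximizer has $t=0$. A nonempty leaf has weight at least $1/2$. Hence $\tilde V$ determines each coordinate of its mean label within $4\rho(1+2^b)<\tau$, and by (ii) the rounded label is exact.

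Over $L$ nodes, the number $q$ of sum queries is polynomial, with a bound that does not depend on $\sigma$. The client aborts if it exceeds this bound. Finally, choose $\sigma=2^{-\rm poly}$ and the failure probabilities in Lemma 1 so that, except with probability $\varepsilon/10$, no answer is clipped, all vector errors are at most $\rho$, and all calls succeed. ∎

## Appendix E: Breiman's Bootstrap in Fixed Dimension

We prove Theorem 1(b). Run the client of Appendix D with exact sums.

The weights are nonnegative integers with total $N$. Scores are rationals with denominators at most $N^2$. The first two parts of (ii) therefore hold for a power of two $\Delta\le N^{-4}$ and $\tau=\Delta/(4N^2)$. The third part is not needed, because $V$ is known exactly.

Breiman's bootstrap is the Poisson bootstrap with $\eta=0$, conditioned on $\sum_iP_i=N$. This event has probability at least $1/(3\sqrt N)$. So (iii) and (iv) remain valid after adding $O(\log N)$ to the tail parameters.

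It remains to simulate the sums. With one-hot labels, they are class counts in boxes. Maintain the partition of the rows by class and by all box endpoints queried so far, together with the bootstrap count of each cell. There are at most $c(2q+1)^d$ cells. They arise from the whole table, whose count is $N$, by fewer than that many binary divisions.

Suppose a cell $C$ with count $n>0$ is divided into $C_1$ and $C_2$. Given the past, the count of $C_1$ is binomial with parameters $n$ and $p=|C_1|/|C|$. Amplitude estimation [11] estimates each $\sqrt{|C_j|}$ within $\kappa$ using $\tilde O(\sqrt N/\kappa)$ queries. Normalizing the two estimates gives $\hat p$ with
$$\big\|(\sqrt p,\sqrt{1-p})-(\sqrt{\hat p},\sqrt{1-\hat p})\big\|\le3\kappa/\sqrt{|C|}.$$
By the Hellinger bound for product measures, using $\hat p$ changes the binomial law by at most $3\kappa\sqrt{n/|C|}$ in total variation.

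In the true process, $n/|C|\le\max_iP_i=O(\log(N/\varepsilon))$ except with probability $\varepsilon/4$. It therefore suffices to take
$$\kappa=\Theta\Big(\frac{\varepsilon}{c(2q+1)^d\log(N/\varepsilon)}\Big)$$
with a small enough constant. Summing the errors and the costs over all divisions proves Theorem 1(b). ∎
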